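# A HODGES–LEHMANN BOUND FOR ENTROPIC OPTIMAL TRANSPORT UNDER DENSITY-RATIO SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density ratio model lowers the efficiency bound for estimating entropic optimal transport (EOT), by an amount given by a known projection residual. We ask how large that saving can be. For a general functional it can be the entire variance. For EOT under a linear tilt of a smooth, strongly log-concave baseline, it cannot. With sampling fractions $\rho_0,\rho_1$ and condition number $\kappa$, the empirical estimator has relative efficiency at least $c\rho_0\rho_1/\kappa^2$, uniformly in the dimension, the tilt, and the regularization. As $\kappa\downarrow1$, the worst case tends to exactly $4\rho_0\rho_1$. For overlapping domains and small regularization, we determine the order of the worst case, $\rho_0\rho_1/\kappa$, and attain it in dimension two. On compact support, a related inequality covers arbitrary tilt bases as the regularization vanishes. Within the class studied, large first-order gains require unbalanced samples or poor conditioning. High dimension alone does not produce them.

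## 1 INTRODUCTION

Linking two samples through a density ratio model (DRM) exposes an analysis to misspecification. That risk is easier to accept when the possible saving is large. Ma et al. (2026) compute the saving for EOT. It is the difference between the variance $V_{\rm NP}$ of the empirical estimator, NP-EOT, and the restricted efficiency bound $V_{\rm DRM}$. They report ratios $V_{\rm DRM}/V_{\rm NP}$ of 0.64 in a synthetic example and about 0.93–0.95 on image representations. Their identity involves unknown transport potentials, so it does not show whether much smaller ratios can occur. How inefficient can NP-EOT be when the DRM is true?

We study this question for the linear tilt $dF_1/dF_0\propto e^{\beta^\top x}$ used in those image experiments. The model removes every nonlinear direction from the log density ratio, so one might expect the saving to grow with dimension. The projection identity alone gives no limit. For instance, at $F_0=F_1=N(0,1)$ the functional $E_1x^2-E_0x^2$ has $V_{\rm DRM}=0<V_{\rm NP}$.

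The transport cost behaves differently. Suppose the Hessian of the negative log baseline density has all its eigenvalues in $[\alpha,L]$, and set $\kappa=L/\alpha$. Then, for an absolute constant $c>0$,

$$\boxed{\frac{V_{\rm DRM}}{V_{\rm NP}}\ \ge\ \frac{c\,\rho_0\rho_1}{\kappa^2}\quad\text{for every dimension, tilt, and regularization.}}\tag{1}$$

The mechanism is that dilation and Gaussian smoothing generate paths inside the DRM, and the transport cost must respond to these paths.

We prove four results. (1) We establish the dimension-free bound above. (2) We identify the sharp constant $4\rho_0\rho_1$ in the limit $\kappa\downarrow1$. (3) Under overlap and small regularization, we give matching upper and lower bounds of order $\rho_0\rho_1/\kappa$, so the effects of imbalance and conditioning multiply. (4) For vanishing regularization, we obtain an explicit bound for any basis under a Poincaré inequality.

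## 2 RELATED WORK

**Efficiency under density-ratio restrictions.** Qin (1998) develops two-sample DRM inference, and Zhang & Chen (2023) study its efficiency when one sample dominates. The closest work is Ma et al. (2026), from which we take the two bounds and the projection identity. They characterize zero gain and evaluate the gain at symmetric identical marginals, where the ratio is $4\rho_0\rho_1$. We know of no earlier lower bound on the ratio over a nonparametric class of shifted pairs.

**Worst-case relative efficiency.** Hodges & Lehmann (1956) show that the Wilcoxon test has efficiency at least 0.864 relative to the $t$-test. Deb et al. (2021) prove such bounds for tests based on transport ranks. We pose the analogous question for estimation of the transport cost itself.

**Entropic potentials.** Mena & Niles-Weed (2019), del Barrio et al. (2023), and Goldfeld et al. (2024) supply regularity and limit theory for unrestricted marginals. Our preliminary lemmas adapt known arguments. The Hessian bounds follow Chewi & Pooladian (2023), and positivity of the Sinkhorn divergence is due to Feydy et al. (2019). The energy bounds combine the dynamic formulation of EOT (Chen et al., 2016) with a gradient estimate of the type in Chiarini et al. (2023). Our example joins the linearization of quadratic transport (Otto & Villani, 2000) with the link between self-transport and the score function (Mordant, 2024). The new step is to bound these energies by the variance that survives the DRM restriction.

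## 3 RELATIVE EFFICIENCY OF EMPIRICAL EOT

### 3.1 Linear tilts and transport potentials

Two independent samples come from $F_0$ and $F_1$ on $\mathbb R^d$, with limiting fractions $\rho_0,\rho_1\in(0,1)$ summing to one. Let $E_g$ and $\operatorname{Var}_g$ refer to $F_g$. The DRM requires $\ell=\log r$, where $r=dF_1/dF_0$, to lie in the span of a basis $Q$ containing the constants. We measure the shift by the Jeffreys divergence $J=E_1\ell-E_0\ell$.

For $\varepsilon>0$, the target is

$$\Psi(F_0,F_1)=\inf_{\pi\in\Pi(F_0,F_1)}\Big\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,{\rm KL}(\pi\|F_0\otimes F_1)\Big\}.$$

Its potentials $u,v$ satisfy $\Psi=E_0u+E_1v$ and

$$u(x)=-\varepsilon\log\int e^{\{v(y)-|x-y|^2/2\}/\varepsilon}\,dF_1(y),\tag{2}$$

together with the symmetric equation for $v$. Put $\phi_0=u-E_0u$ and $\phi_1=v-E_1v$.

**Assumption 1.** *The basis is $Q(x)=(1,x^\top)^\top$, so that $\ell(x)=\beta^\top x-\log E_0e^{\beta^\top x}$. The baseline has density $e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $\alpha\,{\rm Id}\preceq\nabla^2U\preceq L\,{\rm Id}$ with $\alpha>0$.*

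Write $\kappa=L/\alpha$, $U_0=U$, and $U_1=U-\ell$. The functions $U_0$ and $U_1$ have the same Hessian, so the assumption is symmetric in the two groups. Both laws are sub-Gaussian. Hence the potentials can be chosen smooth, with (2) holding everywhere (Mena & Niles-Weed, 2019).

### 3.2 The two efficiency bounds

Call $(s_0,s_1)\in L^2(F_0)\times L^2(F_1)$ a *DRM score* if $s_1-s_0\in{\rm span}(Q)$. Set $\dot\Psi(s)=E_0\phi_0s_0+E_1\phi_1s_1$ and

$$V_{\rm NP}=\frac{E_0\phi_0^2}{\rho_0}+\frac{E_1\phi_1^2}{\rho_1},\qquad V_{\rm DRM}=\sup_{\text{DRM scores}}\frac{\dot\Psi(s)^2}{\rho_0\operatorname{Var}_0s_0+\rho_1\operatorname{Var}_1s_1}.\tag{3}$$

With $\omega=\rho_0+\rho_1r$ and $\zeta=\phi_1-(\rho_1/\rho_0)\phi_0$, Theorem 1 of Ma et al. (2026) gives

$$V_{\rm DRM}=V_{\rm NP}-\frac{\rho_0}{\rho_1}\min_aE_1\{(\zeta-a^\top Q)^2/\omega\}.\tag{4}$$

They work on compact support. On unbounded support we take (3) as the definition. The projection leading to (4) needs only $\zeta,Q\in L^2(F_1/\omega)$, which holds here.

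Our object is the relative efficiency $R=V_{\rm DRM}/V_{\rm NP}$. To first order, NP-EOT with $n/R$ observations matches the DRM bound at sample size $n$.

## 4 GEOMETRY OF THE LARGEST GAIN

### 4.1 Symmetries as scores

A $C^1$ vector field $w$ defines the score $\mathcal S_gw=w\cdot\nabla U_g-\operatorname{div}w$. For fields and functions that grow polynomially together with their derivatives, integration by parts gives

$$E_g(\varphi\,\mathcal S_gw)=E_g(w\cdot\nabla\varphi),\qquad E_g(\mathcal S_gw)^2=E_g\{\operatorname{tr}[(\nabla w)^2]+w^\top\nabla^2U\,w\}.\tag{5}$$

Since $\mathcal S_1w-\mathcal S_0w=-\beta\cdot w$, every affine field yields a DRM score. Gaussian smoothing of the baseline at fixed $\beta$ yields another, $s_0=s_1=|\nabla U|^2-\Delta U$.

### 4.2 A dimension-free bound and its Gaussian limit

**Theorem 1 (Uniform relative efficiency).** *There is an absolute constant $c>0$ such that, under Assumption 1,*

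$$R\ge c\rho_0\rho_1/\kappa^2$$

*for all $d\ge1$, $\beta\in\mathbb R^d$, and $\varepsilon>0$. If $\varepsilon\ge1/\alpha$, then $R\ge c\rho_0\rho_1/\kappa$.*

*Proof sketch.* The Poincaré inequality bounds $V_{\rm NP}$ by the Dirichlet energy of the potentials. This energy has a part due to regularization and a part due to the shift. Isotropic dilation detects the first. Dilation along $\beta$ detects the second when the shift is strong. For weak shifts, a tilt score detects it up to a cubic remainder, which we control by differentiating along $\beta$. Appendices A–C give the proof. □

**Theorem 2 (Sharp constant near the Gaussian).** *There is an absolute constant $C$ such that, under Assumption 1 and for all $d,\beta,\varepsilon$,*

$$R\ge4\rho_0\rho_1\{1-C(\kappa-1)^{1/3}\}.$$

*When $F_0=F_1$ is an isotropic Gaussian, $R=4\rho_0\rho_1$.*

Thus the worst-case efficiency converges to $4\rho_0\rho_1$ as $\kappa\downarrow1$. For balanced samples, the relative gain vanishes uniformly. This does not follow from continuity in the baseline: at any fixed $\kappa>1$, a high-dimensional baseline can be nearly singular to every Gaussian. Appendix D shows that the potentials still stay close to two quadratics with a common Hessian.

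## 5 CONDITIONING AND SHARPNESS

### 5.1 The exact order under overlap

We quantify overlap by the condition

$$E_0e^{3|\ell|}+E_1e^{3|\ell|}\le A.\tag{6}$$

Let $R_*(\kappa)$ be the infimum of $R$ over all dimensions, all pairs satisfying (6) and Assumption 1 with $L/\alpha\le\kappa$, and all $0<\varepsilon\le1/L$.

**Theorem 3 (Worst-case order).** *For every $A>2$ there is $c_A>0$ such that, for all $\kappa\ge1$ and all sampling fractions,*

$$\boxed{c_A\,\frac{\rho_0\rho_1}{\kappa}\ \le\ R_*(\kappa)\ \le\ C\,\frac{\rho_0\rho_1}{\kappa}.}\tag{7}$$

*Here $C$ is absolute, and the upper bound holds already with $d=2$.*

Dilation sees only the linear part of the gradients of the potentials. The smoothing score captures more of their energy and recovers a factor $\kappa$. Appendix C proves the lower bound. Section 6 and Appendix E prove the upper bound.

### 5.2 Compact support and arbitrary bases

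Theorems 1–3 need a density without a hard boundary. As $\varepsilon\downarrow0$, a different score removes this need. Say that $F$ has Poincaré constant at most $C_P$ if $\operatorname{Var}_F\varphi\le C_PE_F|\nabla\varphi|^2$ for every Lipschitz $\varphi$.

**Theorem 4 (Efficiency–transport inequality).** *Let $F_0\ne F_1$ be absolutely continuous, have the same convex body as support, and satisfy a DRM with any continuous finite basis. If both have Poincaré constant at most $C_P$, then*

$$\liminf_{\varepsilon\downarrow0}R\ \ge\ \frac{\rho_0\rho_1}{4C_P}\Big(\frac{J}{e^J-1}\Big)^2\frac{W_2^2(F_0,F_1)}{\rho_0\operatorname{Var}_0\ell+\rho_1\operatorname{Var}_1\ell}.\tag{8}$$

*Suppose also that the tilt is linear, $F_0$ is log-concave, $J\le1$, and both covariance matrices have condition number at most $\kappa$. Then the right side is at least $c\rho_0\rho_1/\{\kappa\log(2d)\}$.*

For moderate shifts and balanced samples, a large gain therefore requires that the shift move mass very little compared with how much it changes the likelihood. In dimension one, the last bound is $c\rho_0\rho_1$ with no conditioning assumption.

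## 6 AN EXTREMAL EXAMPLE

For $z\in\mathbb R^2$, write $(x,y)=(z_1,\sqrt k\,z_2)$. Fix a small $\gamma>0$ and take

$$U(z)=\frac{x^2+y^2}{2}+\gamma\sin y-\frac{\cos x\,\sin y}{\sqrt k}+\text{const}.\tag{9}$$

For large $k$, the Hessian in $(x,y)$ has eigenvalues in $[1/2,2]$, so $\kappa\le4k$. Tilt this law by $e^{-ty}$ with $t$ small.

Motion along the short axis is cheap, and it contributes order $t/k$ to the potentials. The interaction term forces a small, even redistribution along the long axis, which contributes order $t/\sqrt k$. This larger component drives the variance of NP-EOT. It is nearly orthogonal to the tilt space, so the DRM removes it. That accounts for the factor $1/\kappa$.

The skewness term accounts for the factor $\rho_0\rho_1$. It lets us choose $\varepsilon$ so that the smaller group's potential has no linear component to leading order.

## 7 DISCUSSION AND LIMITATIONS

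For smooth, strongly log-concave baselines, the gain from a linear DRM has a ceiling that depends only on conditioning and sampling fractions. The DRM is affine invariant, while the transport cost is not. The large gain in (9) comes from compressing one axis of a well-conditioned law.

We do not determine the optimal power of $\kappa$ in every regime. The lower bound has exponent one when $\varepsilon\ge1/\alpha$, or when $\varepsilon\le1/L$ and (6) holds. For the worst case over all tilts and regularizations, our results place the exponent between one and two. We leave the absolute constants unspecified.

All statements compare first-order variance bounds at a correctly specified pair. They do not limit finite-sample bias reduction. We do not construct an estimator attaining $V_{\rm DRM}$ on unbounded support. Unit-normalized image features do not satisfy our assumptions, so the reported experiments motivate the theorems without being covered by them.

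## REPRODUCIBILITY STATEMENT

The proofs are in Appendices A–F. No claim depends on numerical computation.

## AI USE STATEMENT

An AI system developed the results and wrote the text. The proofs have not been formally verified.

## A TILT AND TRANSPORT PRELIMINARIES

The rescaling $x\mapsto\sqrt\alpha\,x$, $\varepsilon\mapsto\alpha\varepsilon$ preserves $R$. In Appendices A–D we therefore take $\alpha=1$ and $L=\kappa$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_A$ hides one depending only on $A$.

We use two standard facts.

- If a density $e^{-W}$ satisfies $a\,{\rm Id}\preceq\nabla^2W$ with $a>0$, its Poincaré constant and covariance eigenvalues are at most $1/a$ (Brascamp & Lieb, 1976). If also $\nabla^2W\preceq a'\,{\rm Id}$, its covariance eigenvalues are at least $1/a'$, by the Cramér–Rao inequality.
- A real log-concave variable satisfies $\|Z-EZ\|_p\lesssim p\,{\rm sd}(Z)$ for $p\ge1$ (Borell, 1974).

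Let $m_g,\Sigma_g$ be the mean and covariance of $F_g$, and let $(X,Y)$ follow the optimal entropic plan. Define

$$\delta=m_1-m_0,\qquad T=E|X-Y|^2,\qquad\bar T=T-|\delta|^2,$$
$$D=E_0|\nabla u|^2+E_1|\nabla v|^2,\qquad\xi=\phi_1-\phi_0,\qquad\mathcal E=\int\xi\,d(F_1-F_0).$$

Also let $I_g=E_g|\nabla U_g|^2=E_g\Delta U\le\kappa d$ and $I=I_0+I_1$. When $\beta\ne0$, rotate so that $\beta=be_1$ with $b>0$, and put $\sigma^2=J/b^2$.

**Lemma 1.** *For $\beta\neq0$, we have $1/\kappa\le\sigma^2\le1$ and $\delta_1^2=\sigma^2J$. In particular, $J\le\kappa|\delta|^2$. For every log-concave baseline,*

$$\operatorname{Var}_g\ell\lesssim J+J^2,\qquad\|\ell\|_{L^p(F_g)}\lesssim p(\sqrt J+J).$$

*Proof.* Let $dF_t\propto e^{t\ell}dF_0$ and $\upsilon(t)=\operatorname{Var}_t\ell$. Then $J=\int_0^1\upsilon(t)\,dt=b\delta_1$. The covariance bounds give $b^2/\kappa\le\upsilon\le b^2$, which proves the first claims.

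The derivative $\upsilon'$ is a third central moment, so $|\upsilon'|\lesssim\upsilon^{3/2}$. Hence $\upsilon^{-1/2}$ is $C$-Lipschitz. For $g\in\{0,1\}$,

$$J\ge\int_0^1\{\upsilon(g)^{-1/2}+Ct\}^{-2}dt=\frac{\upsilon(g)}{1+C\upsilon(g)^{1/2}}.$$

This bounds the variance. The moment bound follows because $-J\le E_0\ell\le0\le E_1\ell\le J$. □

Differentiating (2) gives

$$\nabla u(X)=E(X-Y\mid X),\qquad\nabla v(Y)=E(Y-X\mid Y),\tag{10}$$
$$H_0:={\rm Id}-\nabla^2u=\operatorname{Cov}(Y\mid X=\cdot)/\varepsilon,\qquad H_1:={\rm Id}-\nabla^2v=\operatorname{Cov}(X\mid Y=\cdot)/\varepsilon.$$

In particular, $D\le2T$. The conditional location score of $Y$ given $X$ has mean zero, which reads

$$\nabla u(X)+E\{\nabla v(Y)-\varepsilon\nabla U_1(Y)\mid X\}=0.\tag{11}$$

Let $h_-$ and $h_+$ be the infimum and supremum of all eigenvalues of $H_0$ and $H_1$ over $\mathbb R^d$.

**Lemma 2.** *We have*

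$$h_+(h_-+\varepsilon)\le1\le h_-(h_++\varepsilon\kappa),\qquad\bar T\ge\frac{\varepsilon d}{1+\varepsilon\kappa},\qquad\operatorname{tr}\Sigma_g\le(1+\varepsilon^{-2})\bar T.$$

*Proof.* The negative log density of $Y$ given $X$ has Hessian $H_1/\varepsilon+\nabla^2U$, and the other conditional is symmetric. The covariance bounds give the first claim, including $h_+\le1/\varepsilon$.

The expected conditional Fisher information has trace $E\operatorname{tr}(H_1/\varepsilon+\nabla^2U)\le\bar T/\varepsilon^2+\kappa d$. Integration by parts and Cauchy–Schwarz then give $d^2\le\bar T(\bar T/\varepsilon^2+\kappa d)$. This implies the second claim when $\bar T\le\varepsilon d$, and that claim is trivial otherwise.

The map $x\mapsto E(Y\mid X=x)$ has Jacobian $H_0$. Total variance and the Poincaré inequality give

$$\operatorname{tr}\Sigma_1\le\varepsilon E\operatorname{tr}H_0+E\operatorname{tr}H_0^2\le(1+h_+/\varepsilon)\bar T.$$

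The same argument applies to $\Sigma_0$. □

The potentials thus have bounded Hessians, which justifies the integrations by parts below.

**Lemma 3.** *We have*

$$|\delta|^2\le\mathcal E,\qquad D\le2J+\tfrac12\varepsilon^2\kappa d,\qquad D\le2\mathcal E+\tfrac14\varepsilon^2I.$$

*Proof.* Write $\Psi_{gh}=\Psi(F_g,F_h)$ and $S=\Psi_{01}-(\Psi_{00}+\Psi_{11})/2$. Weak duality states that

$$\Psi(F,\widetilde F)\ge\int f\,dF+\int\widetilde f\,d\widetilde F-\varepsilon\log\iint e^{\{f(x)+\widetilde f(y)-|x-y|^2/2\}/\varepsilon}\,dF\,d\widetilde F.$$

Insert the two symmetric self-transport potentials. Cauchy–Schwarz for the positive definite Gaussian kernel bounds the double integral by one, so $S\ge0$. Centering both laws lowers $S$ by $|\delta|^2/2$. Hence $2S\ge|\delta|^2$.

Next insert $(u,v)$ with $F=\widetilde F=F_g$. By (2) and its counterpart, the double integral equals one. Therefore

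$$\Psi_{00}+\Psi_{11}\ge\int(u+v)\,d(F_0+F_1)=2\Psi_{01}-\mathcal E.$$

This proves $|\delta|^2\le2S\le\mathcal E$.

Let $c_\varepsilon=\frac{\varepsilon d}2\log(2\pi\varepsilon)$ and $\mathcal A_{gh}=\Psi_{gh}-\varepsilon E_hU_h+c_\varepsilon$. Expanding the relative entropy shows that

$$\mathcal A_{01}=\varepsilon E\,{\rm KL}\{\mathcal L(Y\mid X)\,\|\,N(X,\varepsilon{\rm Id})\}\ge\tfrac12E_0|\nabla u|^2.$$

Consequently,

$$D\le2(\mathcal A_{01}+\mathcal A_{10})=4S+2(\mathcal A_{00}+\mathcal A_{11}).\tag{12}$$

To bound these quantities from above, set $f_1=v-\varepsilon U_1+c_\varepsilon$. With $Z$ standard normal, define

$$f_t(x)=\varepsilon\log E\exp\{f_1(x+\sqrt{\varepsilon(1-t)}\,Z)/\varepsilon\}.$$

Then $f_0=-u$ and $\partial_tf_t=-\frac12|\nabla f_t|^2-\frac\varepsilon2\Delta f_t$. The Hessian of $f_1$ is bounded and is at most $(1-\varepsilon){\rm Id}$. The covariance bounds therefore bound $\nabla^2f_t$ uniformly in $t$ and $x$, which permits differentiation under the expectations below.

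Let $F_t=e^{-U_t}dx$ be the tilt path of Lemma 1. By the Poincaré inequality and Riesz representation, there is a field $j_t$ with $\operatorname{Cov}_t(\varphi,\ell)=E_t(j_t\cdot\nabla\varphi)$ for $\varphi\in H^1(F_t)$ and $E_t|j_t|^2\le\upsilon(t)$. Thus

$$\frac d{dt}E_tf_t=E_t\{\nabla f_t\cdot(j_t-\tfrac\varepsilon2\nabla U_t)-\tfrac12|\nabla f_t|^2\}\le\tfrac12E_t|j_t-\tfrac\varepsilon2\nabla U_t|^2.$$

The left side integrates to $\mathcal A_{01}$. Reversing the path gives the corresponding inequality for $\mathcal A_{10}$, with $-j_t$ in place of $j_t$. The cross terms cancel in the sum, so

$$\mathcal A_{01}+\mathcal A_{10}\le J+\varepsilon^2\kappa d/4.$$

The same calculation along a constant path gives $\mathcal A_{gg}\le\varepsilon^2I_g/8$. Substituting these bounds in (12) finishes the proof. □

## B DERIVATIVES ALONG DRM SCORES

Define

$$N=E_0\phi_0^2+E_1\phi_1^2,\qquad B=\sup_{\text{DRM scores}}\frac{\dot\Psi(s)^2}{\operatorname{Var}_0s_0+\operatorname{Var}_1s_1},\qquad K=\kappa B.$$

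We have $V_{\rm DRM}\ge B$, $V_{\rm NP}\le N/(\rho_0\rho_1)$, and $B\le N\le D$. Hence

$$R\ge\rho_0\rho_1B/N\ge\rho_0\rho_1B/D.\tag{13}$$

**Dilations.** Use $s_g=\mathcal S_gw$ with $w=x-m_0$. By (5) and (10), $\dot\Psi(s)=T$. The sum of the score variances is at most $2d+\kappa(\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1+|\delta|^2)$. Since $d\le\kappa\operatorname{tr}\Sigma_g$,

$$T^2\le2K(\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1+|\delta|^2)\le4K(d+|\delta|^2).\tag{14}$$

In particular, $N\ge B>0$, so $R$ is well defined.

If $\beta=0$, then $\phi_0=\phi_1$ and $B=N$. The lower bounds in Theorems 1 and 3 then follow from (13). We assume $\beta\ne0$ through the end of Appendix C.

Let $M=E(X_1-Y_1)^2$. The field $w=(x_1-m_{0,1})e_1$ has derivative $M$. Its score variances sum to at most $2+\kappa(\operatorname{Var}_0x_1+\operatorname{Var}_1x_1+\delta_1^2)$. Lemma 1 therefore gives

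$$M\ge\sigma^2J,\qquad M^2\lesssim\sigma^2(1+J)K.\tag{15}$$

**Baseline and tilt scores.** Put

$$\theta=\frac r{1+r},\quad\tau=\theta(1-\theta),\quad\mu=F_0+F_1,\quad d\nu=\tau\,d\mu,\quad\psi=(1-\theta)\phi_0+\theta\phi_1.$$

Then $dF_1=\theta\,d\mu$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^2$ norms.

The score $(\psi,\psi)$ has derivative $\|\psi\|_\mu^2$ and variance sum at most $\|\psi\|_\mu^2$. The score $(-\theta\ell,(1-\theta)\ell)$ has derivative $\int\xi\ell\,d\nu$ and variance sum at most $\|\ell\|_\nu^2$. Thus

$$\|\psi\|_\mu^2\le B,\qquad\Big|\int\xi\ell\,d\nu\Big|\le\sqrt B\,\|\ell\|_\nu.\tag{16}$$

**Lemma 4.** *With $G=\|\tau\xi\|_\mu$, we have $b^2G^2\lesssim M+(\kappa+b^2)B$.*

*Proof.* Let $\varphi=\tau\xi$ and $\varrho=(1-\theta)\partial_1u+\theta\partial_1v$. Since $\partial_1\theta=b\tau$,

$$\partial_1\psi=b\varphi+\varrho.\tag{17}$$

Expanding the squares and using (10),

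$$\|\varrho\|_\mu^2+\|\partial_1\xi\|_\nu^2=E_0(\partial_1u)^2+E_1(\partial_1v)^2\le2M.$$

Also $|\partial_1\tau|\le b\tau$, so $\|\partial_1\varphi\|_\mu\le bG+\sqrt{2M}$. Apply (5) with the field $\varphi e_1$ under both laws, and then use (16):

$$\int\varphi\,\partial_1\psi\,d\mu\le\|\psi\|_\mu\big(\|\partial_1\varphi\|_\mu^2+\kappa G^2\big)^{1/2}\le\sqrt B\,\{(\sqrt\kappa+b)G+\sqrt{2M}\}.$$

Multiplying (17) by $b\varphi$ and integrating gives

$$(bG)^2\le bG\{\sqrt{2M}+(\sqrt\kappa+b)\sqrt B\}+b\sqrt{2BM}.$$

Young's inequality completes the proof. □

The next lemma is the main estimate. It holds at every regularization level.

**Lemma 5.** *Under (6), $\mathcal E\lesssim_AK$.*

*Proof.* Condition (6) gives $J\le A$, so $b^2\le\kappa J\le A\kappa$. Lemma 4 and (15) imply

$$bG\lesssim_A\sigma^{1/2}K^{1/4}+K^{1/2}.$$

Since $d(F_1-F_0)=2\sinh\ell\,d\nu$,

$$\mathcal E=2\int\xi\ell\,d\nu+2\int\tau\xi\,(\sinh\ell-\ell)\,d\mu.$$

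Lemma 1 gives $\|\ell\|_\nu\lesssim_A\sqrt J$. The inequality $|\sinh\ell-\ell|\le|\ell|^3e^{|\ell|}$, Hölder's inequality, and Lemma 1 give

$$\|\sinh\ell-\ell\|_\mu^2\le\Big(\int\ell^{18}d\mu\Big)^{1/3}A^{2/3}\lesssim_AJ^3.$$

Using (16) and $\sqrt J=\sigma b$, we obtain

$$\mathcal E\lesssim_A\sqrt{JB}+J\sigma\,bG\lesssim_A\sqrt{JB}+J\sigma^{3/2}K^{1/4}+J\sigma K^{1/2}.$$

Lemmas 1 and 3 give $J/\kappa\le J\sigma^2\le\mathcal E$. Together with $J\le A$, this yields

$$\mathcal E\lesssim_A\mathcal E^{1/2}K^{1/2}+\mathcal E^{3/4}K^{1/4}.$$

Both powers of $\mathcal E$ on the right are below one, and the claim follows. □

## C THE LOWER BOUNDS IN THEOREMS 1 AND 3

### C.1 Proof of Theorem 1

By (13), it suffices to prove $D\lesssim\kappa K$ in general and $D\lesssim K$ when $\varepsilon\ge1$.

If $\varepsilon\ge1$, Lemma 2 gives $\operatorname{tr}\Sigma_g\le2\bar T$. Then (14) implies $D\le2T\lesssim K$.

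If $\varepsilon\ge1/\kappa$, Lemma 2 gives $d\le2\kappa\bar T$. Then (14) implies $D\le2T\lesssim\kappa K$.

Now let $\varepsilon\le1/\kappa$. Lemma 2 gives $T\ge\varepsilon(d+|\delta|^2)/2$, so (14) yields $\varepsilon^2d\lesssim K$. By Lemma 3, it remains to show $J\lesssim\kappa K$.

The moment bounds in Lemma 1 provide an absolute $J_0>0$ such that $J\le J_0$ implies (6) with $A=4$. In that case, Lemma 5 gives $J\le\kappa\mathcal E\lesssim\kappa K$.

If $J>J_0$, then (15) gives $M^2\lesssim\sigma^2JK\le MK$. Hence $J\le\kappa M\lesssim\kappa K$. □

### C.2 Proof of the lower bound in Theorem 3

Assume (6) and $\varepsilon\kappa\le1$, and put $\Omega=\varepsilon^2I$. Lemmas 3 and 5 give

$$D\lesssim_AK+\Omega.\tag{18}$$

By (13), it suffices to prove $\Omega\lesssim_AK$. Define

$$P=E[\{\nabla U(X)-\nabla U(Y)\}\cdot(X-Y)]\ge0.$$

We first bound $P$ from above with the common score $s=|\nabla U|^2-\Delta U$. It satisfies

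$$s=\mathcal S_0(\nabla U)=\mathcal S_1(\nabla U+\beta)+b^2.$$

By (5) and (10), its derivative is $P+J$. We have $\operatorname{tr}[(\nabla^2U)^2]\le\kappa\Delta U$ and $\nabla U+\beta=\nabla U_1+2\beta$. Its variance sum is therefore at most $\kappa(2I+4b^2)$. Moreover, $I_0\ge1/\operatorname{Var}_0x_1=b^2/\operatorname{Var}_0\ell$, so $b^2\lesssim_AI$. Thus

$$\varepsilon P\lesssim_A\sqrt{K\Omega}.\tag{19}$$

We next bound $\Omega$ in terms of $P$. Let $a_0=\nabla U_0(X)$ and $a_1=\nabla U_1(Y)$. Both are centered, so $a_0-a_1$ is the centered version of $\nabla U(X)-\nabla U(Y)$. The bound $0\preceq\nabla^2U\preceq\kappa\,{\rm Id}$ gives $E|a_0-a_1|^2\le\kappa P$. Hence $E(a_0\cdot a_1)\ge(I-\kappa P)/2$.

Take the inner product of (11) with $a_0$ and use (10):

$$\begin{aligned}\varepsilon E(a_0\cdot a_1)&=E\{(a_0-a_1)\cdot(X-Y)\}+E\{\nabla v(Y)\cdot(a_0-a_1)\}\\&\le P-J+\sqrt{\kappa PD}.\end{aligned}$$

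Multiplying by $\varepsilon$ and using $\varepsilon\kappa\le1$ gives $\Omega\le3\varepsilon P+2\sqrt{\varepsilon PD}$. By (18) and (19),

$$\Omega\lesssim_A(K\Omega)^{1/2}+(K+\Omega)^{1/2}(K\Omega)^{1/4}.$$

The right side grows sublinearly in $\Omega$ and is homogeneous of degree one in $(K,\Omega)$. Therefore $\Omega\lesssim_AK$. □

## D PROOF OF THEOREM 2

Put $\eta=\kappa-1$. By enlarging $C$, we may assume that $\eta$ is below a small absolute constant. For $\lambda>0$, define

$$p_0=\tfrac\lambda2|x-m_0|^2-\delta\cdot x,\qquad p_1=\tfrac\lambda2|x-m_1|^2+\delta\cdot x,\qquad\Lambda=\lambda^2d+|\delta|^2.$$

The difference $p_1-p_0$ is affine, so $(p_0,p_1)$ is a DRM score. We claim that $\lambda$ can be chosen so that

$$\mathcal R:=\sum_gE_g|\nabla(\phi_g-p_g)|^2\lesssim\eta^{2/3}\Lambda.\tag{20}$$

Suppose $\varepsilon\ge\eta^{2/3}$. Lemma 2 implies $h_+\le\kappa h_-$ and $h_-(h_-+\varepsilon)\le1$. Take $\lambda=1-h_-$. Then $\lambda\ge\varepsilon/(2+\varepsilon)\ge\eta^{2/3}/3$. Each field $\nabla(\phi_g-p_g)$ is centered by (10), and its Jacobian has operator norm at most $h_+-h_-\le\eta$. The Poincaré inequality gives $\mathcal R\le2\eta^2d\le18\eta^{2/3}\Lambda$.

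Suppose instead that $\varepsilon<\eta^{2/3}$, and take $\lambda=\varepsilon/2$. Expanding with (10),

$$\mathcal R=D-2|\delta|^2-2\lambda\bar T+\lambda^2(\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1).$$

Lemmas 1–3 give $D\le2\kappa|\delta|^2+\varepsilon^2\kappa d/2$ and $\bar T\ge\varepsilon d(1-\varepsilon\kappa)$. Therefore

$$\mathcal R\le2\eta|\delta|^2+\varepsilon^2d(\eta/2+\varepsilon\kappa).$$

This proves (20) in both cases.

Let $t_g=\operatorname{Var}_gp_g$. We have $\Lambda/\kappa\le E_g|\nabla p_g|^2\le\Lambda$. Applying (5) with $w=\nabla p_g$ gives

$$(E_g|\nabla p_g|^2)^2\le t_g(\lambda^2d+\kappa E_g|\nabla p_g|^2),$$

so $t_g\gtrsim\Lambda$. By (20) and the Poincaré inequality, $\operatorname{Var}_g(\phi_g-p_g)\le\vartheta^2t_g$ with $\vartheta=C\eta^{1/3}<1$. Testing (3) with $(p_0,p_1)$ now gives

$$R\ge\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\frac{\rho_0\rho_1(t_0+t_1)^2}{(\rho_0t_0+\rho_1t_1)(\rho_1t_0+\rho_0t_1)}\ge4\rho_0\rho_1(1-4\vartheta).$$

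The last step uses the arithmetic–geometric mean inequality.

For identical isotropic Gaussians, (20) gives $\phi_0=\phi_1=\frac\lambda2(|x-m_0|^2-d)$. This function is orthogonal to $Q$, and (4) gives $R=4\rho_0\rho_1$. □

## E THE UPPER BOUND IN THEOREM 3

### E.1 Joint linearization in tilt and regularization

**Lemma 6.** *Fix a baseline $F$ satisfying Assumption 1, a vector $\beta_*$, and $\varepsilon_*>0$. Let $f\in H^1(F)$ be the centered solution of*

$$E_F(\nabla f\cdot\nabla\varphi)=\operatorname{Cov}_F(\beta_*\cdot z,\varphi),\qquad\varphi\in H^1(F),\tag{21}$$

*and put $\chi=\varepsilon_*(U-E_FU)/2$. For $\beta=t\beta_*$ and $\varepsilon=t\varepsilon_*$, as $t\downarrow0$,*

$$\phi_0/t\to\chi-f,\qquad\sqrt r\,\phi_1/t\to\chi+f\qquad\text{in }L^2(F).$$

*Proof.* Constants here may depend on $F,\beta_*,\varepsilon_*$. The solution $f$ exists uniquely by the Poincaré inequality and Riesz representation.

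Lemma 3 gives $D=O(t^2)$, so $\phi_g/t$ is bounded in $H^1(F_g)$. Integration by parts and $z\cdot\nabla U_g\ge c|z|^2-C$ give

$$E_g(|z|^2\varphi^2)\le CE_g(\varphi^2+|\nabla\varphi|^2).$$

This controls the tails uniformly. By Rellich's theorem, every sequence $t\downarrow0$ has a subsequence along which $\phi_0/t$ and $\sqrt r\,\phi_1/t$ converge in $L^2(F)$. The limits $u_*,v_*$ are centered and belong to $H^1(F)$. The gradients $\nabla\phi_g/t$ converge weakly on bounded sets. We identify the limits through their difference and their sum.

Write $Y-X=-\nabla u(X)+Z$. By Lemma 2, the law of $Z$ given $X$ is centered and log-concave, with covariance $O(t)$ uniformly in $X$. Hence $E|Z|^3=O(t^{3/2})$. It follows that $T=O(t)$ and

$$E\min(|Y-X|^2,|Y-X|^3)\le4D+8E|Z|^3=o(t).$$

For $\varphi\in C_c^\infty$, the trapezoid rule along the segment from $X$ to $Y$, together with (10), gives

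$$E_1\varphi-E_0\varphi=\tfrac12\{E_1(\nabla\varphi\cdot\nabla v)-E_0(\nabla\varphi\cdot\nabla u)\}+o(t).$$

Dividing by $t$ shows that $(v_*-u_*)/2$ solves (21).

Next take the inner product of (11) with $w(X)$, for a field $w\in C_c^\infty$. In the term containing $Y$, replacing $w(X)$ by $w(Y)$ costs $O(t\sqrt T)=o(t)$. Dividing by $t$ gives $\nabla(u_*+v_*)=\varepsilon_*\nabla U$. Thus $u_*=\chi-f$ and $v_*=\chi+f$. □

### E.2 Evaluation for the example

For bounded $\kappa$, the Gaussian pair in Theorem 2 suffices. Otherwise take (9) with $k=\kappa/4$ large. By symmetry, assume $\rho_1\le1/2$. Norms are in $L^2(F)$, and constants below depend only on the fixed $\gamma$.

In the coordinates $(x,y)$, let $F^\infty$ be the product law obtained by deleting the interaction term. Uniformly in $(x,y)$,

$$dF/dF^\infty=1+k^{-1/2}\{\cos x\sin y-E_\infty(\cos x\sin y)\}+O(1/k).\tag{22}$$

A standard normal $Z$ has $E(Z\sin Z)=e^{-1/2}$ and $E(Z^3\sin Z)=2e^{-1/2}$. Expanding in $\gamma$ gives

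$$\operatorname{Cov}_\infty(y,\sin y)=e^{-1/2}+O(\gamma),\qquad\operatorname{Cov}_\infty(y,\tfrac12y^2+\gamma\sin y)=\tfrac\gamma2e^{-1/2}+O(\gamma^2).$$

Fix $\gamma$ small enough that both are positive. For large $k$, (22) then implies

$$\operatorname{Cov}_F(y,U)\ge c,\qquad\operatorname{Cov}_F(y,\cos x)\ge ck^{-1/2}.\tag{23}$$

The leading coefficient in the second covariance is $\operatorname{Var}_\infty(\cos x)\operatorname{Cov}_\infty(y,\sin y)$.

Choose $\beta_*\cdot z=-y$, and let $f$ solve (21). Its energy is

$$\mathcal Q=E_F(f_x^2+kf_y^2)=-\operatorname{Cov}_F(f,y)>0.$$

By (22) and the one-dimensional Poincaré inequality in $y$ under $F^\infty$,

$$|\operatorname{Cov}_F(f,y)|\le C\|f_y\|+Ck^{-1/2}\|f\|\le C\sqrt{\mathcal Q/k}.$$

The last step uses $\|f\|^2\le2\mathcal Q$. Thus $\mathcal Q\le C/k$.

Testing (21) with $\cos x$ and integrating by parts gives

$$|\operatorname{Cov}_F(y,\cos x)|=|E_F\{f(\cos x-U_x\sin x)\}|\le C\|f\|.$$

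By (23), $\|f\|\ge ck^{-1/2}$.

Now set $\varepsilon_*=2\mathcal Q/\operatorname{Cov}_F(y,U)$. Then $\|\chi\|\le C/k$ and $\operatorname{Cov}_F(\chi+f,y)=0$. The functions $\chi$, $f$, and $U$ are even in $x$. Hence $\Pi_Q(\chi+f)=0$, where $\Pi_Q$ is the $L^2(F)$ projection onto ${\rm span}(Q)$. It follows that $\Pi_Q(\chi-f)=2\Pi_Q\chi$.

The weights $1/\omega$ and $r/\omega$ are bounded uniformly in $t$ and tend to one. Lemma 6 therefore lets us pass to the limit in (3) and (4):

$$\frac{V_{\rm DRM}}{t^2}\to4\|\chi\|^2+\frac{4\rho_1}{\rho_0}\|\Pi_Q\chi\|^2\le\frac C{k^2},\qquad\lim_{t\downarrow0}\frac{V_{\rm NP}}{t^2}\ge\frac{\|\chi+f\|^2}{\rho_1}\ge\frac c{\rho_1k}.$$

For small $t$, both (6) and $\varepsilon\le1/L$ hold, and $R\le C\rho_1/k\le C'\rho_0\rho_1/\kappa$. □

## F PROOF OF THEOREM 4

By (10), the potentials are Lipschitz on the common support, uniformly in $\varepsilon$. Normalize them by $E_0u=E_1v$. Along any sequence $\varepsilon\downarrow0$, a subsequence converges uniformly to a pair $(u,v)$.

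Equation (2) forces $u(x)+v(y)\le|x-y|^2/2$ on the support. Also $E_0u+E_1v=\lim\Psi\ge W_2^2/2$. Thus $(u,v)$ are Kantorovich potentials. The quantities in (3) are continuous in the potentials, so it suffices to bound their ratio at this pair.

Under the optimal plan, $\nabla u(X)=X-Y=-\nabla v(Y)$ almost surely. Hence $0<V_{\rm NP}\le C_PW_2^2/(\rho_0\rho_1)$. The dual constraint at $x=y$ gives

$$\phi_0+\phi_1\le-W_2^2/2.$$

Let $h(t)=t/(1-e^{-t})$, with $h(0)=1$. This function is positive, increasing, convex, and 1-Lipschitz. It satisfies

$$h(t)-h(-t)=t,\qquad e^th(-t)=h(t).$$

By the first identity, $s=(-h(\ell),-h(-\ell))$ is a DRM score for every basis whose span contains $\ell$. By the second identity and Jensen's inequality,

$$\dot\Psi(s)=-E_0\{(\phi_0+\phi_1)h(\ell)\}\ge\tfrac12W_2^2\,h(E_0\ell)\ge\tfrac12W_2^2\,h(-J).$$

Since $\operatorname{Var}_gs_g\le\operatorname{Var}_g\ell$, substitution in (3) proves (8).

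For a linear tilt of a log-concave law with $J\le1$, Lemma 1 gives $|\beta|^2\lambda_{\min}(\Sigma_g)\le\operatorname{Var}_g\ell\lesssim J$. Also $W_2^2\ge|\delta|^2\ge J^2/|\beta|^2$. The last fraction in (8) is therefore at least $c\max_g\lambda_{\min}(\Sigma_g)$.

Klartag (2023) shows that every log-concave law with covariance $\Sigma$ has Poincaré constant at most $C\log(2d)\,\lambda_{\max}(\Sigma)$. Applying this to both laws gives the final assertion. □
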